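# CONCENTRATION OF QUANTUM STATES AT ENTROPY MAXIMA

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Entropy is maximized over density matrices as routinely as over probability distributions. For distributions, Jaynes (1979) gave the practice a quantitative basis. Among the outcomes of $N$ trials with $n$ possible results that obey $m$ linear constraints, the entropy falls short of its maximum by an amount $\Delta H$ such that $2N\Delta H$ is asymptotically Chi-squared with $n-m-1$ degrees of freedom. Read as a significance test, this is the multinomial case of the theorem of Wilks (1938).

For density matrices, the available arguments work on a much coarser scale. Balian and Balazs (1987) and Yunger Halpern et al. (2016) obtain the maximum entropy state from equiprobability, while Keyl and Werner (2001) and Bjelaković et al. (2005) give exponential estimates. These do not resolve values of $N\Delta H$ of order one, which is where significance is decided.

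One might simply count the $d^2-1$ parameters of a $d$-level system and keep the Chi-squared law; see Rau (2011) for a Gaussian treatment in this spirit. But those parameters cannot be measured together. The constrained quantities may not even commute with each other, and then it is unclear what is to be counted.

We determine the quantum law. Throughout, $d$ is fixed, $N\to\infty$, and the limiting state is *faithful*, that is, has no zero eigenvalue. There are indeed $k=d^2-m-1$ degrees of freedom, but some of them pair off into oscillators, each of which takes up entropy only in whole multiples of its own quantum. Chi-squared survives as an upper bound that does not depend on the constraints. We prove three results.

1. When the constraints generate a compact group, commutative or not, the law holds as a statement of pure counting.
2. For arbitrary noncommuting constraints, and indeed for any regular compact family of faithful states, it holds for a likelihood ratio observable in which an integral replaces the maximization. This is a quantum form of Wilks' theorem.
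3. For the same families, we obtain the quantum form of the Clarke–Barron (1990, 1994) formula with its constant term, and with it the counterpart of Jeffreys' prior.

The closest earlier work concerns the two extremes, no free parameters or all of them. The fluctuations of the empirical spectrum were found by Johansson (2001) and Kuperberg (2002). The picture of $N$ copies as a classical Gaussian together with thermal oscillators is due to Kahn and Guţă (2009). Our Lemma 1, for a single state, is largely what those papers would lead one to expect. Kumagai and Hayashi (2013) treat analogues of the Chi-squared test for Gaussian states. The constant in the third result was found for the family of all states by Krattenthaler and Slater (2000) when $d=2$, and by Hayashi (2010). To our knowledge the results for general constraints and general families are new.

## 2. QUANTUM CONCENTRATION THEOREM

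The space of $N$ copies has the Schur–Weyl decomposition
$$(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes S_\lambda ,\tag{1}$$
over partitions $\lambda$ of $N$ with at most $d$ parts. The unitary group acts on $V_\lambda$, and permutations act on $S_\lambda$. The numbers $\lambda_i/N$ play the part of observed frequencies (Keyl and Werner, 2001).

Let $\hat H$ be the observable whose value on the block $\lambda$ is the Shannon entropy $H(\lambda/N)$. It commutes with every tensor power $X^{\otimes N}$, and with the average $\bar A$ over the copies of every observable $A$. Thus it is compatible with all constraints, even when they are incompatible with one another.

Let $1,A_1,\dots,A_m$ be linearly independent observables. Their faithful maximum entropy states are
$$\rho_\theta=Z(\theta)^{-1}\exp\Big(-\sum_j\theta_jA_j\Big).\tag{2}$$
At a member $\rho$ of this family, or of any other regular $m$-parameter family, call an observable $B$ *residual* if
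$$\operatorname{tr}\rho B=0,\qquad \operatorname{tr}(\partial_j\rho)B=0\quad(1\le j\le m).\tag{3}$$
The residual observables form a real space $\mathcal B$ of dimension $k=d^2-m-1$. Choose a basis and put
$$G_{ab}=\operatorname{tr}\rho B_aB_b .\tag{4}$$

Both $G$ and $G^T$ are positive definite, and $\det(G^T-xG)=\det(G-xG^T)$. The eigenvalues of $G^{-1}G^T$ therefore consist of $q$ pairs $e^{\pm\omega_a}$ with $\omega_a>0$, together with $c=k-2q$ ones. They do not depend on the basis. We call the $\omega_a$ the *quanta*, and define
$$Y=\tfrac12\chi_c^2+\sum_{a=1}^q\omega_an_a,\qquad \Pr(n_a=n)=(1-e^{-\omega_a})e^{-n\omega_a}\quad(n\ge0),\tag{5}$$
with all terms independent. Equivalently, for $\beta>0$,
$$L(\beta)\equiv E\,e^{-(\beta-1)Y}=\beta^{-c/2}\prod_{a=1}^q\frac{1-e^{-\omega_a}}{1-e^{-\beta\omega_a}} .\tag{6}$$

A unit exponential variable, which is $\frac12\chi_2^2$, has the law of $\omega_an_a$ once it is rounded down to a multiple of $\omega_a$. Hence
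$$\Pr(2Y\ge x)\le\Pr(\chi_k^2\ge x)\quad\text{for all }x.\tag{7}$$
The two laws coincide exactly when $q=0$, that is, when $\operatorname{tr}\rho[B,B']=0$ for all residual $B,B'$.

Suppose now that $1,A_1,\dots,A_m$ span the Hermitian generators of a closed connected subgroup $K$ of $U(d)$. This is the situation for the conserved charges of a symmetry. Fix a maximal torus and a system of positive roots.

The data are a highest weight $\mu$ that occurs in (1). The class $C$ of compatible outcomes is the space of all highest weight vectors of weight $\mu$. On $C$ the torus charges and the Casimir operators are sharp, and every unit vector gives $\bar A_j$ the same expectation $D_j$. Let $\rho_N$ be the state of greatest entropy, $H_{\max}$, subject to $\operatorname{tr}\rho_NA_j=D_j$.

The observable $\Delta H=H_{\max}-\hat H$ preserves $C$. The fraction of outcomes having a given value of $\Delta H$ means the dimension of that eigenspace divided by $\dim C$.

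**Theorem 1 (Concentration Theorem).** *On $C$ we have $\Delta H\ge0$. Let $N\to\infty$ and let $\mu$ vary so that $\rho_N$ tends to a faithful state $\rho$. Then the distribution of $N\Delta H$ over $C$ converges, with all its moments, to that of $Y$.*

The spectrum of $\rho$ may be degenerate, and $\mu$ may lie on or near a wall of the Weyl chamber. All proofs are in the Appendix.

Here the quanta are easily listed. Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\rho$. From the numbers $\log(p_i/p_j)$, $i<j$, delete one copy of $\alpha(\log\rho)$ for each positive root $\alpha$ of $K$. The nonzero numbers that remain are the quanta.

## 3. EXAMPLES: QUANTUM DICE

Take the six faces of a die to be the levels of a spin $5/2$, so that the number of spots is $J_z+3.5$. Suppose the average is $4.5$, as in the example of Jaynes. The eigenvalues of $\rho$ are then his maximum entropy frequencies, and successive ones have logarithmic ratio $\omega=0.37105$. Table 1 gives the limit laws.

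*Table 1. A spin 5/2 with mean $J_z=1$*

| Constrained quantities | $k$ | $c$ | Numbers of quanta $\omega,2\omega,\dots,5\omega$ | Mean of $2Y$ |
|---|---|---|---|---|
| $J_z$ | 34 | 4 | 5, 4, 3, 2, 1 | 23.35 |
| $J_z,J_x$ (see Section 4) | 33 | 5 | 4, 4, 3, 2, 1 | 22.70 |
| $J_z,J_x,J_y$ | 32 | 4 | 4, 4, 3, 2, 1 | 21.70 |

In the first row the classical die would give a mean of 4, and a count of parameters would give 34. Both are wrong, although the second errs on the safe side, as (7) guarantees. If instead the total spin is zero ($N$ even), then $\rho$ is uniform, there are no quanta, and the limit of $2N\Delta H$ is exactly $\chi^2_{32}$.

Next take two dice with $a$ and $b$ levels, and constrain every observable of each die separately. The data are two partitions $\mu,\nu$, whose normalized parts we suppose to have positive limits. The deficit is the empirical mutual information
$$\Delta H=H(\mu/N)+H(\nu/N)-H(\lambda/N).$$
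The block $\lambda$ takes up the fraction $g_{\lambda\mu\nu}\dim S_\lambda/(\dim S_\mu\dim S_\nu)$ of $C$, where $g$ is the Kronecker coefficient. Theorem 1 is thus a limit law for these coefficients, with $k=(a^2-1)(b^2-1)$.

For two qubits whose spectra have log odds $x>y>0$, we find $c=1$, as in a classical $2\times2$ table. There are also four oscillators, with quanta $x,\ y,\ x+y,\ x-y$.

## 4. HYPOTHESIS TESTING: ARBITRARY CONSTRAINTS

General observables $A_j$ have no sharp joint values, so there is no evident class $C$. The other use of entropy concentration still makes sense. Given $N$ copies of an unknown state, we may ask whether the influences $A_j$ account for it, that is, whether it has the form (2).

For this we need an observable to stand for $H_{\max}$. When the $A_j$ commute, $e^{-NH_{\max}}$ is the maximum over $\theta$ of $\rho_\theta^{\otimes N}$. Noncommuting operators have no maximum, but they can be integrated, and in the commuting case Laplace's method shows that a suitably weighted integral gives the same answer.

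We may as well allow any family. Call it *regular* if $\Theta\subset\mathbb R^m$ is compact with nonempty interior, and $\theta\mapsto\rho_\theta$ is a one-to-one $C^1$ map, with one-to-one derivative, from a neighborhood of $\Theta$ into the faithful states. The family (2) is regular on every such $\Theta$.

Let $J_{ab}=\operatorname{tr}(\rho^{-1}\partial_a\rho\,\partial_b\rho)$, and define the positive continuous weight
$$j(\theta)^2=\det J\ \prod_ae^{\omega_a}\prod_{i<l}\frac{p_l}{p_i}.\tag{8}$$
For a commuting family the two products cancel, leaving the determinant of the Fisher information. Now put
$$e^{-N\hat H_{\max}}=\Big(\frac N{2\pi}\Big)^{m/2}\int_\Theta\rho_\theta^{\otimes N}j(\theta)\,d\theta,\qquad \Delta_N=N(\hat H_{\max}-\hat H).\tag{9}$$
The two terms of $\Delta_N$ commute, and neither involves the unknown parameter.

**Theorem 2 (Quantum Wilks Theorem).** *For a regular family, let $\theta_N$ tend to an interior point $\theta$ of $\Theta$. The distribution of $\Delta_N$ in the state $\rho_{\theta_N}^{\otimes N}$ converges, with all its moments, to that of the variable $Y$ belonging to $\rho_\theta$.*

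By (7), referring $2\Delta_N$ to the ordinary Chi-squared table with $k\ge1$ degrees of freedom gives a test of at most the nominal asymptotic level, at every interior point of every regular family.

The middle row of Table 1 is an instance. Releasing the constraint on $J_y$ adds $J_y$ to the residual space, and contributes one classical degree of freedom. As another instance, take the hypothesis that the density matrix is real. The residual observables are then purely imaginary, $G$ is real, and the limit of $2\Delta_N$ is exactly $\chi^2_{d(d-1)/2}$.

Two inequalities, valid for every $N$, show why (9) is the appropriate definition. For a test $0\le T\le1$, let
$$a(T)=\operatorname{tr}\,Te^{-N\hat H_{\max}} .$$
This is its probability of false rejection, integrated over the family with the weight in (9). Then for every $x$, every $T$ and every state $\sigma$,
$$a\big(1_{\{\Delta_N>x\}}\big)\le(N+1)^{d^2}e^{-x},\qquad a(T)\ge e^{-x}\Big[\sqrt{\operatorname{tr}T\sigma^{\otimes N}}-\sqrt{\Pr\nolimits_\sigma(\Delta_N>x)}\Big]_+^2 .\tag{10}$$
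So a reading $x$ has integrated significance $e^{-x}$, up to a power of $N$. If $\sigma$ seldom gives a reading above $x$, no test that reliably detects $\sigma$ can claim appreciably more.

We do not assert that, outside the family, $\Delta_N/N$ tends to $\min_\theta S(\sigma\|\rho_\theta)$, where $S$ denotes relative entropy. A mixture of noncommuting tensor powers can be closer to $\sigma^{\otimes N}$ than any of its members (Berta, Brandão and Hirche, 2021).

The mean of $\Delta_N$ also measures the information lost through not knowing $\theta$, which is the redundancy of universal quantum coding. Put $\eta(\omega)=\frac\omega2\coth\frac\omega2-1$, with $\eta(0)=0$, and
$$j_*(\theta)=\sqrt{\det J}\,\exp\Big[\sum_a\eta(\omega_a)-\sum_{i<l}\eta\Big(\log\frac{p_i}{p_l}\Big)\Big].\tag{11}$$

**Theorem 3.** *For a regular family and a positive continuous prior density $w$ on $\Theta$,*
$$S\Big(\rho_\theta^{\otimes N}\,\Big\|\int_\Theta\rho_{\theta'}^{\otimes N}w(\theta')\,d\theta'\Big)=\frac m2\log\frac N{2\pi e}+\log\frac{j_*(\theta)}{w(\theta)}+o(1),\tag{12}$$
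*uniformly on compact subsets of the interior. If the boundary of $\Theta$ has measure zero, then, with $\tau$ ranging over all states of $N$ copies,*
$$\min_\tau\max_{\theta\in\Theta}S(\rho_\theta^{\otimes N}\|\tau)=\frac m2\log\frac N{2\pi e}+\log\int_\Theta j_*\,d\theta+o(1).\tag{13}$$

Thus $j_*$ takes the place of Jeffreys' prior, to which it reduces for commuting families.

## 5. CONCLUSION

Classically, each degree of freedom left open by the constraints lowers the total entropy by $1/2$ on the average. This is a law of equipartition, and quantum theory corrects it in the familiar way: a conjugate pair contributes Planck's $\omega/(e^\omega-1)$ in place of 1. The nature of the constraints now matters, but only through the matrix (4), and only in the direction of stronger concentration.

The limit theorems are for fixed dimension and faithful states. We have not obtained rates of convergence, nor treated states with zero eigenvalues.

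## APPENDIX

We use the following standard facts (Fulton and Harris, 1991; Keyl and Werner, 2001). Put $b=d(d-1)/2$, $\ell_i=\lambda_i+d-i$ and $V(x)=\prod_{i<j}(x_i-x_j)$.

- If $X$ has eigenvalues $x_i$, the trace of $X^{\otimes N}$ on the block $\lambda$ is $s_\lambda(x)\dim S_\lambda$. Here $s_\lambda(x)=\det(x_i^{\ell_j})/V(x)$ is a polynomial with nonnegative coefficients.
- $\dim V_\lambda$ is a constant multiple of $V(\ell)$ and is at most $(N+1)^b$. Also $\dim S_\lambda\le e^{NH(\lambda/N)}$.
- If a state $\sigma$ has eigenvalues $y_1\ge\dots\ge y_d$, the largest eigenvalue of $\sigma^{\otimes N}$ on the block $\lambda$ is
$$\prod_i y_i^{\lambda_i}=e^{-NH(\lambda/N)-NS(\lambda/N\|y)} .\tag{A1}$$
In particular $\sigma^{\otimes N}\le e^{-N\hat H}$.

Below, $\kappa$ and $\epsilon$ denote positive constants independent of $N$, which may change from line to line. For $\beta>0$ define
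$$Z_\beta(X)=\operatorname{tr}\big(X^{\otimes N}e^{(\beta-1)N\hat H}\big).$$

### A. The quanta

Suppose the complexification $\mathcal B_{\mathbb C}$ is invariant under $B\mapsto\rho B\rho^{-1}$. If $\rho B'=xB'\rho$, then $\operatorname{tr}\rho B'B=x\operatorname{tr}\rho BB'$ for every $B$. So the eigenvalues of $G^{-1}G^T$ are those of this map on $\mathcal B_{\mathbb C}$.

In particular, for the space of all observables of mean zero, (6) becomes
$$L_0(\beta)=\beta^{-(d-1)/2}\prod_{i<j}\frac{1-p_j/p_i}{1-(p_j/p_i)^\beta}.\tag{A2}$$
Here and below, indeterminate quotients are read as limits.

In Theorem 1, let $\mathcal A$ be the complex span of the generators of $K$. It contains $\log\rho$, so it is invariant under conjugation by powers of $\rho$. The derivatives of (2) are $-\tilde A_j\rho$ plus multiples of $\rho$, where $\tilde A=\int_0^1\rho^sA\rho^{-s}ds$. The map $A\mapsto\tilde A$ is a bijection of $\mathcal A$ fixing 1. Hence
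$$\mathcal B_{\mathbb C}=\{B:\operatorname{tr}\rho BA=0\text{ for all }A\in\mathcal A\},$$
which is an invariant complement of $\mathcal A$. This proves the rule at the end of Section 2. If $K$ has rank $r$, the rule reads
$$L(\beta)=L_0(\beta)\,\beta^{(r-1)/2}\prod_{\alpha>0}\frac{1-e^{-\beta\alpha(\log\rho)}}{1-e^{-\alpha(\log\rho)}} .\tag{A3}$$
That $\alpha(\log\rho)\ge0$ is checked in part C.

### B. A single state

**Lemma 1.** *If states $\rho_N$ tend to a faithful $\rho$, then $Z_\beta(\rho_N^\beta)\to L_0(\beta)$ for every $\beta>0$.*

Note that $Z_\beta(\rho_N^\beta)$ is the expectation of $e^{(1-\beta)\Delta^0}$ in $\rho_N^{\otimes N}$, where
$$\Delta^0=-\log\rho_N^{\otimes N}-N\hat H\ge0 .$$

*Proof.* First let $0<\beta<1$ and $t=1-\beta$. On states $\sigma$ with eigenvalues $y$, take the measure $d\nu=[V(y^t)/V(y)]\,d\sigma$, where $d\sigma$ is Lebesgue measure. It is finite and unitarily invariant. Its eigenvalue density is proportional to $V(y^t)V(y)$, a weight known from biorthogonal ensembles (Borodin, 1999).

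By Schur's lemma, $\int(\sigma^t)^{\otimes N}d\nu$ is a scalar on each block. Expanding the determinants and using Dirichlet's integral over the simplex, we find that this scalar is, up to factors depending only on $d$,
$$\frac1{V(\ell)}\int\det(y_i^{t\ell_j})V(y)\,dy\ \propto\ \frac{\det\Gamma(t\ell_j+d-i+1)}{V(\ell)\,\Gamma(tN+tb+b+d)}=\frac{t^b\prod_j\Gamma(t\ell_j+1)}{\Gamma(tN+tb+b+d)} .$$
When $\lambda/N\to p$, Stirling's formula makes this asymptotic to
$$\Big[\gamma_1(p)\,t^{-(d-1)/2}N^{-(d^2-1)/2}\prod_{i<j}p_i^t\Big]e^{-tNH(\lambda/N)},$$
where $\gamma_1$ does not depend on $t$.

Let $U_\beta$ be the operator integral divided by the bracket. Put $U_1=1$ and $\tilde Z_\beta(X)=\operatorname{tr}X^{\otimes N}U_\beta$. Stirling's formula gives the following comparison.

(∗) *The value of $U_\beta e^{tN\hat H}$ on the block $\lambda$ tends to 1 if $\lambda/N\to p$, and for all $\lambda$ it lies between two fixed powers of $N$.*

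Let $p^{(N)}$ be the spectrum of $\rho_N$. By (A1), the block $\lambda$ contributes at most $(N+1)^be^{-\beta NS(\lambda/N\|p^{(N)})}$ to $Z_\beta(\rho_N^\beta)$. Blocks with $|\lambda/N-p^{(N)}|>N^{-1/3}$ are therefore negligible in both $Z_\beta$ and $\tilde Z_\beta$. By (∗), it suffices to find the limit of $\tilde Z_\beta(\rho_N^\beta)$.

For this we need $\int(\operatorname{tr}\rho_N^\beta\sigma^t)^Nd\nu$. By Hölder's inequality the trace has its unique maximum, 1, at $\sigma=\rho_N$. In an eigenbasis of $\rho$, second-order perturbation theory gives, for traceless $\delta$,
$$\operatorname{tr}\rho^\beta(\rho+\delta)^t=1-\frac12\sum_{i,j}\frac{(p_i^t-p_j^t)(p_i^\beta-p_j^\beta)}{(p_i-p_j)^2}|\delta_{ij}|^2+O(\delta^3).$$
The same holds uniformly at states near $\rho$, where the density of $\nu$ is continuous and positive. By Laplace's method the integral is asymptotic to
$$\gamma_2(p)\,(t\beta)^{-(d-1)/2}N^{-(d^2-1)/2}\prod_{i<j}\frac{p_i-p_j}{p_i^\beta-p_j^\beta},$$
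with $\gamma_2$ independent of $t$.

Thus $Ee^{t\Delta^0}\to(\gamma_2/\gamma_1)L_0(1-t)$. For $t\le\frac12$ we have $1\le Ee^{t\Delta^0}\le(Ee^{\Delta^0/2})^{2t}$, so letting $t\to0$ shows that $\gamma_2=\gamma_1$.

Convergence of the moment generating functions of nonnegative variables on $0<t<1$ implies convergence in distribution and of all moments. The case $\beta\ge1$ follows, since $e^{(1-\beta)\Delta^0}\le1$. ∎

**Lemma 2.** *Let $X$, which may depend on $N$, have eigenvalues $x_je^{i\varphi_j}$ with $x_j>0$.*

*(i) If the $x_j$ stay in a compact subset of $(0,\infty)$, then $|Z_\beta(X)|\le\kappa\big(\sum_jx_j^{1/\beta}\big)^{\beta N}$.*

*(ii) If $x_j\to p_j^\beta$ and $\varphi=O(N^{-1/2})$, then $Z_\beta(X)\sim L_0(\beta)(\operatorname{tr}X^{1/\beta})^{\beta N}$. For $\beta\le1$ the same holds for $\tilde Z_\beta$.*

*(iii) If $\beta\le1$, $\rho_N\to\rho$ are diagonal states, and $\varphi$ is real and diagonal, then $|\tilde Z_\beta(\rho_N^\beta e^{i\varphi})|\le\kappa e^{-\epsilon N\|\varphi\|^2}$, where $\|\varphi\|=\max_{j,l}|e^{i\varphi_j}-e^{i\varphi_l}|$.*

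*Proof.* As a function of the eigenvalues, $Z_\beta$ is a homogeneous polynomial with nonnegative coefficients. Lemma 1 holds along every convergent sequence, and hence uniformly on compact sets of faithful states. This gives (i).

For (ii), consider
$$Z_\beta(xe^{z/\sqrt N})\Big/\Big(\sum_jx_j^{1/\beta}e^{z_j/(\beta\sqrt N)}\Big)^{\beta N},\qquad z\in\mathbb C^d .$$
On any fixed ball this is holomorphic for large $N$. It is bounded there by (i), since the modulus of the denominator is at least $\epsilon$ times its value at $\operatorname{Re}z$. For real $z$ it tends to $L_0(\beta)$. By Montel's theorem and the identity theorem, it does so locally uniformly in $\mathbb C^d$. The argument for $\tilde Z_\beta$ is the same.

Part (iii) is immediate for $\beta=1$. For $\beta<1$, $\tilde Z_\beta(\rho_N^\beta e^{i\varphi})$ is a constant times
$$N^{(d^2-1)/2}\int\Big(\sum_je^{i\varphi_j}(\rho_N^\beta)_{jj}(\sigma^t)_{jj}\Big)^Nd\nu .$$
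For $\sigma$ near $\rho$ every coefficient of the sum is bounded below, so its modulus is at most $1-\epsilon\|\varphi\|^2$ times its value at $\varphi=0$. For the other $\sigma$ its modulus is at most $1-\epsilon$. Since $\tilde Z_\beta(\rho_N^\beta)$ is bounded, (iii) follows. ∎

### C. Proof of Theorem 1

Diagonalize the maximal torus, and let $\mathfrak a$ be the space of its Hermitian generators. For large $N$ the state $\rho_N$ is faithful, so it has the form (2). It is unique, and therefore commutes with the torus. Thus $h=\log\rho_N$ lies in $\mathfrak a$, and $\mu(\cdot)=N\operatorname{tr}(\rho_N\,\cdot)$ on $\mathfrak a$.

On $C$ we have $\rho_N^{\otimes N}=e^{\mu(h)}=e^{-NH_{\max}}$. By (A1), every block that meets $C$ satisfies
$$\Delta H\ge S(\lambda/N\|p^{(N)})\ge0 .\tag{A4}$$
If $\rho_N$ is not faithful, we still get $\Delta H\ge0$: apply (A1) to $e^a/\operatorname{tr}e^a$ and use the dual formula $H_{\max}=\inf_{a\in\mathfrak a}[\log\operatorname{tr}e^a-\mu(a)/N]$.

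In the faithful case $h$ is the unique minimizer, modulo scalars, in that formula. Comparing $h$ with its reflections shows that $\alpha(h)\ge0$ for all positive roots.

Let $0<\beta\le1$, and let $M_\beta$ be the trace of $U_\beta$ on $C$. By Weyl's character formula, for any $a\in\mathfrak a$,
$$M_\beta=\int e^{-\mu(a+i\varphi)}\,\tilde Z_\beta(e^{a+i\varphi})\prod_{\alpha>0}\big(1-e^{-\alpha(a+i\varphi)}\big)\,d\varphi .\tag{A5}$$
The integral is the normalized one over the torus modulo scalars, of dimension $r-1$. We take for its domain a Voronoi cell invariant under the Weyl group. On this cell $\|\varphi\|\ge\epsilon|\varphi|$.

Pass to a subsequence along which each $\sqrt N\alpha(h)$ has a limit in $[0,\infty]$. Let $R_0$ consist of the positive roots with finite limit, and $R_1$ of the others. Then $R_0$ is the positive system generated by a subset of the simple roots, and its Weyl group $W_0$ permutes $R_1$.

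Let $h'$ be the $W_0$-average of $h$, shifted by a scalar so that $\rho'=e^{h'}$ has trace one. Then $h'-h=O(N^{-1/2})$, and $\alpha(h')=0$ on $R_0$. Let $\varrho$ be half the sum of $R_0$, and put
$$\xi=N^{-1/2}\big[\mu+\varrho-N\operatorname{tr}(\rho'\,\cdot)\big].$$
This functional is bounded and vanishes on scalars. For $\alpha\in R_0$, with coroot $\alpha^\vee$, we have $\xi(\alpha^\vee)\ge N^{-1/2}$.

Let $Q(\psi)$ be the variance of $\psi\in\mathfrak a$ in $\rho$, and $Q^*$ the dual quadratic form. Both are $W_0$-invariant. Expanding to second order in $h-h'$ gives
$$-\mu(h')=NH_{\max}+NS(\rho_N\|\rho')=NH_{\max}+\tfrac12Q^*(\xi)+o(1).\tag{A6}$$

In (A5) take $a=\beta h'$ and $\varphi=\psi/\sqrt N$. The integrand becomes
$$e^{-\beta\mu(h')}N^{-|R_0|/2}\prod_{R_1}\big(1-e^{-\beta\alpha(h')}\big)\cdot e^{-i\xi(\psi)}F_N(\psi),$$
where
$$F_N(\psi)=e^{-iN\operatorname{tr}\rho'\varphi}\,\tilde Z_\beta(e^{\beta h'+i\varphi})\prod_{R_0}2i\sqrt N\sin\frac{\alpha(\varphi)}2\ \prod_{R_1}\frac{1-e^{-\alpha(\beta h'+i\varphi)}}{1-e^{-\beta\alpha(h')}} .$$
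The function $F_N$ is antisymmetric under $W_0$. By Lemma 2 it is bounded by a fixed polynomial times $e^{-\epsilon|\psi|^2}$, and it tends pointwise to
$$F(\psi)=L_0(\beta)\,e^{-Q(\psi)/2\beta}\prod_{R_0}i\alpha(\psi).$$

Near a wall the integral is small through cancellation, so the error needs care. By antisymmetry we may replace $e^{-i\xi(\psi)}$ by its alternating average over $W_0$. Apart from a phase and a constant, that average is a character for the root system $R_0$ times its Weyl denominator. Bounding the character by its dimension, we see that its modulus is at most $\prod_{R_0}|\alpha(\psi)|\,\xi(\alpha^\vee)$. Hence replacing $F_N$ by $F$, and the domain by the whole space, changes the integral by $o\big(\prod_{R_0}\xi(\alpha^\vee)\big)$.

The Fourier transform of $F$ is a Gaussian times an antisymmetric polynomial of degree $|R_0|$. Such a polynomial is a multiple of $\prod_{R_0}\xi(\alpha^\vee)$. By scaling,
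$$\int e^{-i\xi(\psi)}F(\psi)\,d\psi=\gamma\,L_0(\beta)\,\beta^{(r-1)/2+|R_0|}e^{-\beta Q^*(\xi)/2}\prod_{R_0}\xi(\alpha^\vee),$$
with $\gamma\ne0$ independent of $\beta$ and $\xi$. Together with (A6), this gives
$$M_\beta\sim\gamma_N\,e^{\beta NH_{\max}}L_0(\beta)\,\beta^{(r-1)/2+|R_0|}\prod_{R_1}\big(1-e^{-\beta\alpha(h')}\big).\tag{A7}$$
Here $\gamma_N$ is independent of $\beta$ and bounded below by a power of $N$.

Since $M_1=\dim C$, equations (A3) and (A7) show that the average of $e^{(1-\beta)NH_{\max}}U_\beta$ over $C$ tends to $L(\beta)$.

Finally, (A7) gives $\dim C\ge N^{-\kappa}e^{NH_{\max}}$. So the block $\lambda$ takes up a fraction at most $N^\kappa e^{-N\Delta H}$ of $C$. By (A4) and (∗), we may replace $U_\beta$ by $e^{-(1-\beta)N\hat H}$, as in Lemma 1. The average of $e^{tN\Delta H}$ over $C$ therefore tends to $L(1-t)$ for $0<t<1$. The limit does not depend on the subsequence, and the theorem follows. ∎

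### D. Products of states

Now let $\beta\ge2$ be an integer, and let $\zeta$ run over the $\beta$-th roots of unity. For $\zeta\ne1$ define
$$\Gamma_\zeta B=\frac{B\rho-\zeta\rho B}{1-\zeta}.$$
This map multiplies the entry $B_{ij}$ by a number with real part $(p_i+p_j)/2$. It carries the observables of mean zero onto the traceless Hermitian matrices.

**Lemma 3.** *Let $X=\sigma_0\sigma_1\cdots\sigma_{\beta-1}$ be a product of states. The following hold uniformly on compact sets of faithful states.*

*(i) If $\sigma_l=\rho+\delta_l$, with $\delta_l=\sum_\zeta\zeta^l\hat\delta_\zeta$ small, then*
$$\operatorname{tr}X^{1/\beta}=1-\frac12\sum_{\zeta\ne1}\operatorname{tr}\big(\hat\delta_\zeta^\dagger\,\Gamma_\zeta^{-1}\hat\delta_\zeta\big)+O(\delta^3).$$

*(ii) The moduli $x_j$ of the eigenvalues of $X$ satisfy*
$$\Big(\sum_jx_j^{1/\beta}\Big)^\beta\le\exp\Big(-\epsilon\sum_l\|\sigma_l-\sigma_0\|^2\Big).$$

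*Proof.* (i) Let $\tau=X^{1/\beta}$ be the principal root, and put $g_l=(\sigma_0\cdots\sigma_{l-1})^{-1}\tau^l$. Then $g_0=g_\beta=1$ and $\sigma_lg_{l+1}=g_l\tau$. Moreover
$$d\operatorname{tr}\tau=\beta^{-1}\operatorname{tr}(\tau^{1-\beta}dX)=\beta^{-1}\sum_l\operatorname{tr}\big(d\sigma_l\,g_{l+1}g_l^{-1}\big).$$

Write $g_l=1+a_l+O(\delta^2)$, with $a_l$ linear in $\delta$. The relation $\sigma_lg_{l+1}=g_l\tau$ shows that $\delta_l+\rho a_{l+1}-a_l\rho$ is independent of $l$. Hence $(1-\zeta)\hat a_\zeta=\Gamma_\zeta^{-1}\hat\delta_\zeta$ for $\zeta\ne1$.

Integrating $d\operatorname{tr}\tau$ along the segment from 0 to $\delta$, and using $\operatorname{tr}\delta_l=0$, gives
$$\operatorname{tr}\tau=1+\frac1{2\beta}\sum_l\operatorname{tr}\delta_l(a_{l+1}-a_l)+O(\delta^3).$$
In Fourier coefficients this is (i).

(ii) By the inequalities of Weyl and Horn (Bhatia, 1997), the moduli of the eigenvalues of a product are log-majorized by the products of the ordered singular values of its factors. Treat $\sigma_l\sigma_{l+1}$ as one factor, with singular values $s_j$. Hölder's inequality then gives
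$$\Big(\sum_jx_j^{1/\beta}\Big)^\beta\le\Big(\sum_j\sqrt{s_j}\Big)^2 .$$

Let $y,y'$ be the ordered spectra of $\sigma=\sigma_l$ and $\sigma'=\sigma_{l+1}$. In the same way, $\sum\sqrt{s_j}\le\sum\sqrt{y_jy'_j}\le1$. Equality requires $y=y'$ and, by strict convexity, $s_j=y_j^2$. In that case $\operatorname{tr}(\sigma^2-\sigma'^2)^2=0$, so $\sigma=\sigma'$.

For $\sigma'$ near $\sigma$, apply (i) to $\sum\sqrt{s_j}=\operatorname{tr}(\sigma\sigma'\sigma'\sigma)^{1/4}$. It shows that this sum is at most $1-\epsilon\|\sigma-\sigma'\|^2$. By compactness the bound holds for all pairs. Choosing $l$ to maximize $\|\sigma_l-\sigma_{l+1}\|$ gives (ii). ∎

### E. Proof of Theorem 2

We allow any positive continuous weight $w$ in place of $j$ in (9), and call the resulting observable $\Delta^w$. Write $\rho=\rho_\theta$. Since $\hat H$ commutes with all tensor powers, for integers $\beta\ge2$,
$$Ee^{-(\beta-1)\Delta^w}=\Big(\frac N{2\pi}\Big)^{m(\beta-1)/2}\int Z_\beta\big(\rho_{\theta_N}\rho_{\vartheta_1}\cdots\rho_{\vartheta_{\beta-1}}\big)\prod_lw(\vartheta_l)\,d\vartheta_l .$$

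Put $\vartheta_l=\theta_N+u_l/\sqrt N$ and $u_0=0$, and write $u_l=\sum_\zeta\zeta^l\hat u_\zeta$. Regularity gives $\|\rho_\vartheta-\rho_{\vartheta'}\|\ge\epsilon|\vartheta-\vartheta'|$ on $\Theta$. So Lemmas 2(i) and 3(ii) bound the integrand by $\kappa\exp(-\epsilon\sum|u_l|^2)$.

For fixed $u$, the product differs from the Hermitian matrix $\rho_{\theta_N}^\beta$ by $O(N^{-1/2})$. Its eigenvalues therefore have arguments $O(N^{-1/2})$, and Lemmas 2(ii) and 3(i) apply. By dominated convergence,
$$Ee^{-(\beta-1)\Delta^w}\to L_0(\beta)\frac{w(\theta)^{\beta-1}}{(2\pi)^{m(\beta-1)/2}}\int\exp\Big(-\frac\beta2\sum_{\zeta\ne1}\hat u_\zeta^\dagger J_\zeta\hat u_\zeta\Big)du_1\cdots du_{\beta-1},\tag{A8}$$
where $(J_\zeta)_{ab}=\operatorname{tr}(\partial_a\rho\ \Gamma_\zeta^{-1}\partial_b\rho)$.

The matrix $J_\zeta$ is real, its symmetric part is positive definite, and $J_{\bar\zeta}=J_\zeta^T$. Pass to orthonormal Fourier coordinates for the deviations of the $u_l$ from their mean. The Jacobian is $\beta^{m/2}$. Each conjugate pair of roots contributes $(2\pi)^m/\det J_\zeta$, and the root $-1$, if present, contributes $(2\pi)^{m/2}(\det J_{-1})^{-1/2}$. The limit in (A8) is thus
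$$L_0(\beta)\,w(\theta)^{\beta-1}\beta^{m/2}\prod_{\zeta\ne1}(\det J_\zeta)^{-1/2}.\tag{A9}$$

To evaluate the product, extend $\partial_1\rho,\dots,\partial_m\rho$ to a basis of the traceless Hermitian matrices. Take the dual basis of observables of mean zero. Its last $k$ members span $\mathcal B$. Let $G_0$ be the matrix (4) for the whole dual basis, so that $G$ is its lower right block.

The matrix $\operatorname{tr}(B_a\Gamma_\zeta B_b)$ equals $(G_0-\zeta G_0^T)/(1-\zeta)$, and $J_\zeta$ is the upper left block of its inverse. By Jacobi's identity for complementary minors,
$$\det J_\zeta=\frac{\det[(G-\zeta G^T)/(1-\zeta)]}{\det[(G_0-\zeta G_0^T)/(1-\zeta)]}.\tag{A10}$$
The same identity with $\zeta=0$ gives $\det J=\det G/\det G_0$.

Now $\prod_{\zeta\ne1}(1-\zeta x)=(1-x^\beta)/(1-x)$. Applying this to each eigenvalue of $G^{-1}G^T$, we obtain
$$\prod_{\zeta\ne1}\det\frac{G-\zeta G^T}{1-\zeta}=\Big(\det G\prod_ae^{\omega_a}\Big)^{\beta-1}\beta^{-k}L(\beta)^{-2}.$$
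The corresponding formula holds for $G_0$, with $d^2-1$, $L_0$ and the numbers $\log(p_i/p_l)$, $i<l$. Dividing the one by the other and using (8),
$$\prod_{\zeta\ne1}\det J_\zeta=j(\theta)^{2(\beta-1)}\beta^m\big[L_0(\beta)/L(\beta)\big]^2 .$$

Hence (A9) equals $(w/j)^{\beta-1}L(\beta)$. These are the moments of the bounded positive variable $(w/j)e^{-Y}$. By the method of moments, $\Delta^w$ converges in distribution to $Y+\log[j(\theta)/w(\theta)]$.

For the moments of $\Delta^w$ we must also control its upper tail. Keep only the ball $|\vartheta-\theta_N|\le N^{-1/2}$ in the integral (9). The function $x^{-1/2}$ is operator decreasing and operator convex (Bhatia, 1997). It follows that $Ee^{\Delta^w/2}$ is at most $\kappa$ times the average over that ball of
$$Z_{1/2}\big(\rho_{\theta_N}\rho_\vartheta^{-1/2}\big)\le\kappa\Big[\operatorname{tr}\big(\rho_{\theta_N}\rho_\vartheta^{-1/2}\big)^2\Big]^{N/2}.$$
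Here we used Lemma 2(i); the product has positive eigenvalues. The first-order term of the trace is $-\operatorname{tr}(\rho_\vartheta-\rho_{\theta_N})=0$, so the trace is $1+O(1/N)$.

Thus $Ee^{\Delta^w/2}$ and $Ee^{-\Delta^w}$ are both bounded, and all moments converge. ∎

### F. Proofs of (10) and Theorem 3

We have $a(T)=\operatorname{tr}Te^{-\Delta_N}e^{-N\hat H}$ and $\operatorname{tr}e^{-N\hat H}\le\sum_\lambda\dim V_\lambda\le(N+1)^{d^2}$. This gives the first inequality in (10).

Let $\Pi$ project onto $\{\Delta_N\le x\}$. It commutes with $\hat H$, so by (A1),
$$e^{-\Delta_N}e^{-N\hat H}\ge e^{-x}\,\Pi e^{-N\hat H}\Pi\ge e^{-x}\,\Pi\sigma^{\otimes N}\Pi .$$
The second inequality follows from the triangle inequality for the Hilbert–Schmidt norm of $T^{1/2}\Pi(\sigma^{\otimes N})^{1/2}$.

The left side of (12) is exactly
$$\frac m2\log\frac N{2\pi}+E\Delta^w-E\Delta^0 .\tag{A11}$$
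By (5), $EY=\frac k2+\sum_a[\eta(\omega_a)-\frac12\omega_a]$. By Lemma 1, the limit of $E\Delta^0$ is the same expression with $d^2-1$ in place of $k$ and the numbers $\log(p_i/p_l)$ in place of the quanta. Substituting these and (8) gives (12). The convergence is locally uniform because it holds along every sequence $\theta_N\to\theta$.

For the upper bound in (13), apply (12) on a small closed neighborhood of $\Theta$, with $w$ proportional to $j_*$. Then shrink the neighborhood.

For the lower bound, take $w$ proportional to $j_*$ on $\Theta$. The maximum over $\theta$ is at least the $w$-average, and that average is least when $\tau$ is the $w$-mixture. The domination in part E holds at every point of $\Theta$, so $E\Delta^w\ge-\log Ee^{-\Delta^w}\ge-\kappa$ throughout $\Theta$. Also $E\Delta^0\le\kappa$ there, by Lemma 1. Fatou's lemma therefore applies to the last two terms of (A11), and gives (13). ∎
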